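# On the Collapse of Future Entropy Scaling in Finite-Window Models with a Rare Trap

Claude

*Autonomous unpublished manuscript*

## Abstract

Future entropy scaling makes the entropy of a language model's generations equal to its log loss on human text, without raising that loss. It was proposed as a route to stable generation. We show that its guarantee cannot be strengthened to stability. We study stationary text and a miscalibrated finite-window model, both with full support on ordinary tokens. The model also has one *trap*: a token absent from the human responses, such as a premature end-of-text, after which entropy per step errs in the opposite direction. The trap has probability between $e^{-o(T)}$ and $o(1/T)$ per step, so the model almost never meets it in $T$ steps. First, with nonnegative temperatures and any sufficiently accurate estimator that reads only the model's window, the adjusted model enters the trap with probability tending to one. Second, suppose that future entropies are exact and that the miscalibration is large relative to the model's excess log loss. Then the entry time divided by $T$ converges to an explicit Beta law, independent of the trap's rarity, and the text before the trap is as miscalibrated as it was originally. Third, for underconfident models with a superpolynomially rare trap, estimates based on $k$ steps of the base model have a sharp threshold in $k$. Growing lookahead below the threshold stabilizes entropy, and lookahead above it causes collapse.

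## 1 Introduction

A language model can predict human text well and still generate text whose entropy is far from its log loss. Following Braverman et al. (2020), a model $\pi$ is *entropy calibrated* if the quantity

$$\mathrm{EntCE}(\pi)=\mathbb E_{X,\;Y\sim\text{human}}[-\log\pi(Y\mid X)]-\mathbb E_{X,\;\hat Y\sim\pi}[-\log\pi(\hat Y\mid X)]$$

is zero, where $X$ is a prompt and responses have $T$ tokens. Our source paper (Anonymous, n.d.; see also Cao et al., 2025) introduces *future entropy scaling*, which reweights each token according to the entropy of what would follow it. Given estimates accurate to within $\delta$, the method attains $|\mathrm{EntCE}|\le 2T\delta$ and does not increase log loss.

That paper is motivated by more than this average. It seeks flat entropy curves, and it observes that a good average can hide generations that derail. We ask whether its theorem can be improved to deliver stable generations, and we answer by determining what the algorithm outputs.

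Our starting point is an example in its Appendix C. There the adjustment raises a mid-sentence newline from probability 0.012 to 0.12, and the displayed continuation nearly repeats the prompt's first sentence. We idealize such a token as a *trap*, with probability of order $e^{-K}$, after which entropy per step is a constant $g$. Outside the trap, the model has a fixed finite window, entropy rate $h$, and log loss $\ell$ per token on stationary, trap-free text. We take $h$ and $g$ on opposite sides of $\ell$, and let $T\to\infty$ with $Te^{-K}\to0$ and $K/T\to0$. Section 3 gives the full assumptions, under which we prove three results.

**Accurate future entropies send almost every generation into the trap.** This holds for nonnegative temperatures and every estimator that reads only the model's window and has error below an explicit constant (Theorem 4.1). The unadjusted model enters the trap with probability tending to zero.

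**The time of collapse has a universal law.** Suppose future entropies are exact. Suppose also that the model is a unigram model, or that $|h-\ell|$ is a sufficiently large multiple of its excess log loss. Then the entry time $\tau$ satisfies

$$\Pr(\tau>xT)\to(1-x)^c,\qquad c=\frac{h-\ell}{\ell-g}$$

(Theorem 4.2). The limit does not depend on how rare the trap is or on which contexts favor it. Moreover:

(a) Before the trap, entropy per step still tends to $h$. The trap accounts for the entire correction.

(b) Total log loss improves by only $O(K\log(T/K))$. With the trap deleted, the same algorithm improves it by $\Omega(T)$.

For example, let human tokens be Bernoulli(0.1), and let the model emit Bernoulli(0.2) tokens and stop with probability about $T^{-100}$ per step. In the limit, the calibrated model still emits Bernoulli(0.2) tokens. It cuts almost every response short, on average at 72% of its length.

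**Lookahead has a sharp threshold.** The source paper's experiments estimate future entropy from $k$ steps of the base model. For an underconfident model with $K/\log T\to\infty$, we find an explicit threshold $k_c=\Theta(K)$ (Theorem 5.1). If $k\to\infty$ below it, the limiting entropy curve is flat and matches log loss up to a constant times the model's excess loss. Above it, generations collapse.

## 2 Related Work

**Entropy calibration.** Braverman et al. (2020) calibrate by global temperature scaling and give a tractable one-step variant. The source paper obtains the sequence-level guarantee from future entropies, and the identity in our Lemma A.1(b) is the main step of its proof. Cao et al. (2025) prove that guarantee assuming a regression oracle, and suggest $k$-step truncation as an approximation. These results control total entropy and log loss. They do not describe the distribution of the adjusted generations.

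**Short lookahead.** Ahmed & Singh (2026) tilt by $k$-step entropy and report good calibration with $k=4$. Uffenheimer & Weinstein (2026) implement a one-step tilt by rejection sampling, and ask when matching moments on human prefixes transfers to whole generations. Both tilts omit the temperature term used here. For the source paper's tilt, Theorem 5.1(a) gives conditions for such a transfer.

**Degenerate optima.** Maximizing likelihood is known to favor repetitive or empty outputs (Holtzman et al., 2020; Stahlberg & Byrne, 2019). Here the collapse occurs under sampling from a calibrated model whose log loss has improved. It can also run toward high entropy.

**Tools.** A small mass on a remote outcome can absorb a moment constraint, as in the anomalous maximum entropy problem (Cover & Thomas, 2006, §12.3). Lemma A.3 is a quantitative instance of that idea. The Beta$(1,c)$ laws are known as the laws with linearly decreasing mean residual life (Hall & Wellner, 1981). We also use the Poisson equation and a policy improvement argument from average-reward decision processes (Puterman, 1994).

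## 3 Preliminaries

**Human text.** Fix a finite set $V$ of ordinary tokens and a window length $w\ge0$. Let $S=V^w$, and write $sv$ for the window obtained from $s\in S$ by appending $v\in V$. Human text is a stationary process on $V$, not necessarily Markov. The prompt is a block of at least $w$ tokens, and the response is the next $T$ tokens.

Let $\mu(s,v)$ be the law of $w+1$ consecutive tokens, and assume $\mu_{\min}=\min\mu(s,v)>0$. The windows $s$ and $sv$ have the same law, which we also call $\mu$. The least log loss attainable with this window is $h_*=\mathbb E_\mu[-\log\mu(v\mid s)]$.

**The model.** Let $p(v\mid s)>0$ be a model on $V$. We take $w$ to be its true window: if $w\ge1$, then $p(\cdot\mid s)$ depends on the oldest token of $s$. Let $P$ be the induced transition matrix on $S$ and $\nu$ its stationary law. Let $b(s)=\mathrm{Ent}\,p(\cdot\mid s)$, where Ent is Shannon entropy in nats. Writing $\nu b=\sum_s\nu(s)b(s)$, put

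$$h=\nu b,\qquad \ell=\mathbb E_\mu[-\log p(v\mid s)],\qquad \varepsilon=\ell-h_*.$$

These are the entropy rate, log loss and excess loss of $p$.

Now add a trap token $z\notin V$. Fix any $r:S\to(0,\infty)$. Until $z$ appears, the base model is

$$\hat p(v\mid s)=\frac{p(v\mid s)}{1+e^{-K}r(s)},\qquad \hat p(z\mid s)=\frac{e^{-K}r(s)}{1+e^{-K}r(s)}.$$

Afterwards it emits independent uniform tokens from a fixed nonempty set $U\subseteq V\cup\{z\}$. Put $g=\log|U|$. The case $|U|=1$ describes end-of-text or a repetition loop, and $U=V$ describes gibberish. Let $\tau$ be the position of the first $z$, with $\tau=\infty$ if there is none.

**Standing assumptions.** We fix $\mu,p,r,U$ and let $T\to\infty$ with $Te^{-K}\to0$ and $K/T\to0$. We assume that one of the following holds:

$$\text{underconfident: } g<h_*\le\ell<h,\qquad\qquad\text{overconfident: } h<h_*\le\ell<g.$$

Set $\sigma=1$ in the first case and $\sigma=-1$ in the second. Let $d_h,d_g>0$ be the distances of $h,g$ from the interval $[h_*,\ell]$.

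**The algorithm.** Given an estimator $\hat H$, future entropy scaling outputs

$$\pi(y_t\mid x,y_{<t})\propto\hat p(y_t\mid x,y_{<t})^{1+\alpha_t}\exp\{-\alpha_t\hat H(x,y_{\le t})\}$$

on the support of $\hat p$. For $t=T,\dots,1$, it chooses $\alpha_t\ge-1$ to minimize the population log loss of token $t$.

The estimator is *$\delta$-accurate* if it is always within $\delta$ of the entropy of the remaining tokens under $\pi$. It is *local* if, at each $t$, it depends only on the window for prefixes without $z$ and is constant over prefixes with $z$. Three remarks are in order.

(a) The exact estimator is local, by backward induction. So is the entropy of the next $k$ tokens under $\hat p$.

(b) The constraint $\alpha_t\ge-1$ excludes negative temperatures. The source paper does not state it, although its error bound treats $1+\alpha_t$ as nonnegative. Its guarantee survives the constraint (Lemma A.2). Of our theorems, only Theorem 4.1 relies on it.

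(c) Under $\hat p$ we have $\Pr(\tau\le T)\to0$ and $|\mathrm{EntCE}|/T\to|h-\ell|$. In the excluded case $h\in[h_*,\ell]$, the model is already calibrated to within $\varepsilon$ per token.

All statements below concern sufficiently large $T$, and probabilities refer to $\pi$. Constants $C$ and $O(\cdot)$ may depend on all fixed quantities, but not on $T$, $K$, the lookahead or the position. Constants in $O_\mu(\cdot)$ depend only on $\mu$.

## 4 Collapse under Future Entropy Scaling

### 4.1 Accurate estimates

**Theorem 4.1.** *Under the standing assumptions, fix $\delta\ge0$ with $4\delta<d_h$ and $2\delta<d_g$. There are $C,c_1>0$ such that, for every local $\delta$-accurate estimator and all $0\le n\le T$,*

$$\Pr(\tau>T-n)\le C\Big(\frac{n+K}{T}\Big)^{c_1}.$$

*In particular, $\Pr(\tau\le T)\to1$.*

For an underconfident model, $4\delta<d_h$ says that the certified error $2T\delta$ is less than half the initial error. So, provided also $2\delta<d_g$, a local estimator that is certified to halve the miscalibration causes collapse.

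To see why, consider a step with $m$ tokens remaining. The adjustment multiplies the odds of the trap by roughly $e^{\alpha(\ell-g)m}$. Minimizing log loss therefore stops $\alpha$ from moving more than $O(K/m)$ in the direction that would correct the ordinary tokens. We show that moving it the other way does not help. The trap is then the only remaining way to calibrate.

### 4.2 The limit law

Let $H_t$ be the expected next-token entropy at position $t$ of a generation.

**Theorem 4.2.** *There is a constant $C_0$, depending only on $\mu$, with the following property. Under the standing assumptions, suppose that $w=0$ or $|h-\ell|\ge C_0\varepsilon$. Use exact future entropies, so that $\mathrm{EntCE}(\pi)=0$, and put $c=(h-\ell)/(\ell-g)>0$.*

*(a) For $CK\le n\le T$,*

$$\Pr(\tau>T-n)=\Big(\frac nT\Big)^c\exp\Big\{O\Big(\frac Kn\log\frac{en}{K}\Big)\Big\}.$$

*Hence $\min(\tau,T)/T$ converges in distribution to $\mathrm{Beta}(1,c)$.*

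*(b) Fix $x\in(0,1)$ and let $t=\lceil xT\rceil$. The log loss of token $t$ tends to $\ell$, while*

$$H_t\to g+(h-g)(1-x)^c.$$

*Conditional on $\tau\ge t$, the expected next-token entropy tends to $h$.*

*(c) The total log loss of $\pi$ is below that of $\hat p$ by only $O(K\log(T/K))$.*

The hypothesis describes accurate but miscalibrated models. A perturbation of size $\beta$ in the next-token probabilities gives excess loss $O(\beta^2)$, while it generically changes the entropy rate by order $\beta$.

The exponent comes from a balance. An ordinary token overshoots the calibration target by $h-\ell$, and entering the trap with $m$ tokens left compensates by $(\ell-g)m$. The entry probability must therefore be about $c/m$. The main difficulty is that the backward recursion starts where the coefficients need not be small, and we must show that this initial behavior dies out.

The small gain in part (c) is caused by the trap.

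**Proposition 4.3.** *If $h\ne\ell$, exact future entropy scaling applied to the trap-free model $p$ improves total log loss by at least $T/C$.*

Thus, for $K=100\log T$, a change of $O(T^{-99})$ in total variation reduces the gain from order $T$ to $O(\log^2T)$. A very accurate base model can also lose nearly all of its output.

**Corollary 4.4.** *For every $\xi>0$ there is an instance with three ordinary tokens, i.i.d. human text and $|\log(p(v)/\mu(v))|\le\xi$ for all $v$, with the following property. After exact future entropy scaling, for large $T$, an expected fraction at least $1-\xi$ of the tokens are fair coin flips emitted inside the trap.*

## 5 Finite Lookahead

The *$k$-step surrogate* takes $\hat H$ to be the entropy under $\hat p$ of the next $\min(k,T-t)$ tokens. To state its threshold, let $\psi$ solve the Poisson equation

$$b+P\psi=h+\psi,\qquad\mu\psi=0.$$

This function records the long-run differences in future entropy between windows under $p$. Among the trap-free models

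$$q(v\mid s)\propto p(v\mid s)^{1+\alpha}e^{-\alpha\psi(sv)},\qquad\alpha\ge-1,$$

let $q^\circ$ minimize log loss. Denote its coefficient, log loss and entropy rate by $\alpha^\circ,\ell^\circ,h^\circ$. We show in the appendix that $\alpha^\circ$ has sign $\sigma$. Define

$$k_c=\frac{(1+\alpha^\circ)K}{\alpha^\circ(h-g)}.$$

**Theorem 5.1.** *Under the standing assumptions, suppose that $K/\log T\to\infty$ and $\alpha^\circ>-1$. The latter is automatic for underconfident models. Fix $\xi\in(0,1)$ and use the $k$-step surrogate.*

*(a) If $k\to\infty$ and $k\le(1-\xi)k_c$, then $\Pr(\tau\le T-k)\to0$. For fixed $x\in(0,1)$, the entropy and log loss at position $\lceil xT\rceil$ tend to $h^\circ$ and $\ell^\circ$. These limits satisfy*

$$\ell^\circ<\ell,\qquad|h^\circ-\ell^\circ|=O_\mu(\varepsilon).$$

*(b) If $(1+\xi)k_c\le k\le T$, then $\Pr(\tau\le T)\to1$, and*

$$\Pr(\tau>t)\le e^{-t/(Ck)}\qquad\text{for }0\le t\le T-(1+\xi)k_c.$$

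The threshold is the horizon at which the coefficient $\alpha^\circ$ would give the trap odds of order one. Just below it, generations run for $(1-o(1))T$ tokens. Just above it, they typically enter the trap within $O(K)$ tokens.

## 6 Conclusion

The guarantee of future entropy scaling cannot be extended to flat entropy curves, to the stability of individual generations, or to a log loss gain proportional to the miscalibration. In our setting, the exact method can fail on all three counts while a short surrogate gives a flat curve and a linear gain.

These results concern this algorithm and do not rule out other ways to calibrate. They are asymptotic, with constants that can grow rapidly with the window, and they assume that human responses never contain the trap. How strong the effect is for neural models at practical lengths remains an empirical question.

## References

Kareem Ahmed and Sameer Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.

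Anonymous. On the entropy calibration of language models. Manuscript under double-blind review, n.d.

Mark Braverman, Xinyi Chen, Sham Kakade, Karthik Narasimhan, Cyril Zhang, and Yi Zhang. Calibration, entropy rates, and memory in language models. In *ICML*, 2020.

Steven Cao, Gregory Valiant, and Percy Liang. On the entropy calibration of language models. In *NeurIPS*, 2025. arXiv:2511.11966.

Thomas Cover and Joy Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

W. J. Hall and Jon Wellner. Mean residual life. In *Statistics and Related Topics*. North-Holland, 1981.

Ari Holtzman, Jan Buys, Li Du, Maxwell Forbes, and Yejin Choi. The curious case of neural text degeneration. In *ICLR*, 2020.

Martin Puterman. *Markov Decision Processes*. Wiley, 1994.

Felix Stahlberg and Bill Byrne. On NMT search errors and model errors: Cat got your tongue? In *EMNLP-IJCNLP*, 2019.

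Yahel Uffenheimer and Omri Weinstein. Efficient calibration via rejection sampling. arXiv:2612.33043, 2026.

## A Proofs

We set up notation and state three lemmas, then prove the main results, and finally prove the lemmas.

### A.1 Notation and lemmas

Write $\|f\|=\max|f|$ and $\operatorname{osc}f=\max f-\min f$, and put $\kappa=\exp\{-(\ell+1)/\mu_{\min}\}$. Any window-$w$ model with log loss at most $\ell+1$ gives every ordinary token probability at least $\kappa$. If such a model is supported on $V$, with transition matrix $Q$ on $S$, then all entries of $Q^w$ are at least $\kappa^w$. Doeblin's contraction gives

$$\operatorname{osc}(Q^nf)\le A\theta^n\operatorname{osc}f,\qquad\|\zeta Q^n\|_1\le A\theta^n\|\zeta\|_1\tag{1}$$

for every function $f$ and every signed measure $\zeta$ of total mass zero. Here $A$ and $\theta\in(0,1)$ depend only on $w$ and a lower bound for $\kappa$. In particular, $\psi$ exists and equals $\sum_{n\ge0}(P^nb-h)$ up to a constant.

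*Step $m$* is the step that emits token $T-m$, so that $m$ tokens follow it. With a local estimator, $\pi$ stays uniform on $U$ inside the trap. Outside the trap, a step is determined by a function $F$ on $S$, where $F(sv)$ is the estimate after $v$ minus the estimate after $z$. Define

$$f=F-\mu F,\qquad\Delta=\mu F-K,\qquad\phi(s,v)=\log p(v\mid s)-f(sv),$$

$$q_\alpha(v\mid s)=p(v\mid s)e^{\alpha\phi(s,v)}/Z_\alpha(s),$$

where $Z_\alpha(s)$ normalizes over $V$. The adjusted model emits $z$ with probability $\lambda_\alpha(s)$ and otherwise samples from $q_\alpha$, where

$$\frac{\lambda_\alpha(s)}{1-\lambda_\alpha(s)}=\frac{r(s)^{1+\alpha}}{Z_\alpha(s)}\,e^{\alpha\Delta-K}.\tag{2}$$

For bounded $f$ and $\alpha$, the right side is $e^{\alpha\Delta-K+O(1)}$. The values $\lambda_\alpha(s)$ are then within a constant factor of one another.

Let $\Lambda_f(\alpha)=\mathbb E_\mu[-\log q_\alpha(v\mid s)]$. The log loss of the step is $L(\alpha)=\Lambda_f(\alpha)-\mathbb E_\mu\log(1-\lambda_\alpha(s))$. Differentiation gives

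$$L'(\alpha)=\Lambda_f'(\alpha)+\sum_s\mu(s)\lambda_\alpha(s)\big(\Delta+\log r(s)-\mathbb E_{q_\alpha}\phi(s,\cdot)\big),\tag{3}$$

$$-\Lambda_f'(0)=\mu(b+Pf-f)-\ell=h-\ell+(\mu P-\mu)(f-\psi).\tag{4}$$

**Lemma A.1 (one step).** *For every $F$, the loss $L$ is strictly convex and has a minimizer $\alpha\in[-1,\infty)$. Let $\pi$ be the resulting next-token distribution.*

*(a) We have $h_*\le L(\alpha)\le L(0)=\ell+O(e^{-K})$ and $\pi(v\mid s)\ge\kappa$ for $v\in V$. Also $|\alpha|\le C$, uniformly in $F$.*

*(b) We have $L(\alpha)+\mu F=\sum_s\mu(s)\big[\mathrm{Ent}\,\pi(\cdot\mid s)+\sum_{v\in V}\pi(v\mid s)F(sv)\big]$.*

*(c) On bounded sets of $f$ and of the coefficient, $1/C\le\Lambda_f''\le C$.*

*The same statements hold with the trap deleted, when $L=\Lambda_f$.*

In a run of the algorithm, a subscript $m$ marks the fitted objects at step $m$. Thus $L_m$ is the fitted loss and $Q_m$ is the transition matrix of $q_m$. Let $G_m(s)$ be the entropy under $\pi$ of the last $m$ tokens, given a trap-free prefix with window $s$, minus $gm$. Put

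$$\bar G_m=\mu G_m,\qquad u_m=G_m-\bar G_m,\qquad\tilde L_m=\bar G_{m+1}-\bar G_m+g.$$

We have $G_0=0$, and the chain rule gives

$$G_{m+1}(s)=\mathrm{Ent}\,\pi_m(\cdot\mid s)-g+\sum_{v\in V}\pi_m(v\mid s)G_m(sv).\tag{5}$$

Equivalently, as functions on $S$,

$$u_{m+1}+\tilde L_m=\mathrm{Ent}\,\pi_m+(1-\lambda_m)Q_mu_m-\lambda_m\bar G_m.\tag{6}$$

**Lemma A.2 (bounded spread).** *For a local $\delta$-accurate estimator with $2\delta<d_g$, we have $|\tilde L_m-L_m|\le2\delta$, and hence $|\mathrm{EntCE}(\pi)|\le2T\delta$. The norms $\|u_m\|$ are bounded in terms of $\mu$ and a lower bound for $\kappa$. For $m\ge1$,*

$$m/C\le\sigma\bar G_m\le Cm,\qquad\|\lambda_m\|\le C/m,$$

$$u_{m+1}+\tilde L_m=\mathrm{Ent}\,q_m+Q_mu_m-\lambda_m\bar G_m+O(K/m).\tag{7}$$

**Lemma A.3 (the trap absorbs the gradient).** *Fix $B,\gamma>0$, and suppose $\|f\|\le B$ and $|\Delta|\le BT$. Suppose some $a\in[-1,B]$ of sign $\sigma$ satisfies $a\Delta\ge K$ and $\sigma\Lambda_f'(a)\le-\gamma$. Then, for large $T$, the minimizer $\alpha$ of $L$ lies strictly between $0$ and $a$, and $\min_s\lambda_\alpha(s)\ge1/(C|\Delta|)$.*

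### A.2 Proofs of the main results

Throughout, $m_0=\lceil C_1K\rceil$ for a sufficiently large constant $C_1\ge1$.

*Proof of Theorem 4.1.* Accuracy gives $\operatorname{osc}(f_m-u_m)\le2\delta$ and $\Delta_m=\bar G_m-K+O(1)$. By Lemma A.2, $f_m$ is bounded and $\sigma\Delta_m\ge m/C$ for $m\ge m_0$. The odds in (2) are at most $1/\kappa$, so $\alpha_m\Delta_m\le K+O(1)$. Therefore

$$\sigma\alpha_m\le CK/m\qquad(m\ge m_0).\tag{8}$$

Fix $m\ge m_0$ and $s$, and let

$$J(\alpha)=\mathrm{Ent}\,q_\alpha(\cdot\mid s)+\sum_vq_\alpha(v\mid s)f_m(sv).$$

Since $q_\alpha(v\mid s)=\exp\{(1+\alpha)\phi(s,v)+f_m(sv)\}/Z_\alpha(s)$, we have $J=\log Z_\alpha-(1+\alpha)\mathbb E_{q_\alpha}\phi$. Hence

$$J'(\alpha)=-(1+\alpha)\operatorname{Var}_{q_\alpha}\phi.$$

So $J$ is nonincreasing on $[-1,\infty)$ and uniformly Lipschitz on bounded sets. With (8), this gives $\sigma(J(\alpha_m)-J(0))\ge-CK/m$. Replacing $f_m$ by $u_m$ changes this difference by $(Q_m-P)(u_m-f_m)$, which is at most $2\delta$ in absolute value. Thus

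$$\sigma(\mathrm{Ent}\,q_m+Q_mu_m-b-Pu_m)\ge-2\delta-CK/m.$$

Insert this into (7), replace $\tilde L_m$ by $L_m$, and average under $\nu$. Since $\nu P=\nu$,

$$(\nu\lambda_m)|\bar G_m|\ge\sigma(h-L_m)-4\delta-CK/m+\sigma(\nu u_m-\nu u_{m+1}).$$

Lemma A.1(a) gives $\sigma(h-L_m)\ge d_h-o(1)$. For large $C_1$, the first three terms on the right therefore sum to at least $d=(d_h-4\delta)/2>0$. The values $\lambda_m(s)$ are comparable and $|\bar G_m|\le Cm$, so the left side is at most $C_2m\min_s\lambda_m(s)$ for a constant $C_2$. We obtain

$$\min_s\lambda_m(s)\ge\frac{d+\sigma(\nu u_m-\nu u_{m+1})}{C_2m}.$$

Because $u_m$ is bounded, summation by parts gives

$$\sum_{m=n}^{T-1}\frac{\nu u_m-\nu u_{m+1}}m=O(1/n).\tag{9}$$

Consequently, for $n\ge m_0$,

$$\Pr(\tau>T-n)\le\exp\Big\{-\sum_{m=n}^{T-1}\min_s\lambda_m(s)\Big\}\le C(n/T)^{d/C_2}.$$

For $n<m_0$, use $\Pr(\tau>T-n)\le\Pr(\tau>T-m_0)$. □

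*Proof of Theorem 4.2.* Now $F_m=G_m$, $f_m=u_m$ and $\tilde L_m=L_m$.

**Step 1: the sign of the gradient.** We claim that

$$\sigma\Lambda_{u_m}'(0)\le-|h-\ell|/2\qquad(m\ge K).\tag{10}$$

For $w=0$, this follows from (4), because $\mu P=\mu$.

Let $w\ge1$. We have $\varepsilon>0$, since $\varepsilon=0$ would give $p=\mu(\cdot\mid\cdot)$, $\nu=\mu$ and $h=\ell$. Also $|h-\ell|\le\log|V|+\varepsilon$, so taking $C_0\ge1+\log|V|$ ensures $\varepsilon\le1$. Then $\kappa$ has a lower bound depending only on $\mu$. The constants in (1) and the bounds on $u_m$ and $\psi$ therefore depend only on $\mu$.

For large $T$, Lemma A.1(a) gives, at every step,

$$2\varepsilon\ge L_m-h_*=\sum_s\mu(s)\big[\mathrm{KL}(\mu(\cdot\mid s)\,\|\,q_m(\cdot\mid s))-\log(1-\lambda_m(s))\big].$$

Hence $\lambda_m=O_\mu(\varepsilon)$. By Pinsker's inequality, both $q_m$ and $p$ are within $O_\mu(\sqrt\varepsilon)$ of $\mu(\cdot\mid\cdot)$. Since $\mu$ is stationary for the latter kernel, $\|\mu P-\mu\|_1=O_\mu(\sqrt\varepsilon)$. Entropy is Lipschitz on probability vectors with entries at least $\kappa$, and the binary entropy of $\lambda$ is $O(\sqrt\lambda)$. So (6) becomes

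$$u_{m+1}+L_m=b+Pu_m-\lambda_m\bar G_m+O_\mu(\sqrt\varepsilon).\tag{11}$$

Average (11) under $\mu$. Both $\mu b$ and $L_m$ equal $h_*+O_\mu(\sqrt\varepsilon)$, and $\mu Pu_m=(\mu P-\mu)u_m=O_\mu(\sqrt\varepsilon)$. It follows that $(\mu\lambda_m)|\bar G_m|=O_\mu(\sqrt\varepsilon)$. The same bound holds at each $s$, because $\lambda_m\ge0$ and $\mu(s)\ge\mu_{\min}$.

Subtracting the Poisson equation from (11) now gives

$$u_{m+1}-\psi=P(u_m-\psi)+(h-L_m)+O_\mu(\sqrt\varepsilon).$$

By (1), $\operatorname{osc}(u_m-\psi)=O_\mu(\theta^m+\sqrt\varepsilon)$. For $m\ge K$ and large $T$, we have $\theta^m\le\sqrt\varepsilon$. Then (4) yields $-\Lambda_{u_m}'(0)=h-\ell+O_\mu(\varepsilon)$. Taking $C_0$ at least twice the implied constant proves (10).

**Step 2: the entry probabilities.** For $m\ge m_0$, put $a=K/\Delta_m$. It has sign $\sigma$ and is $O(K/m)$. For large $C_1$, we have $|a|\le1/2$, and (10) and Lemma A.1(c) give $\sigma\Lambda_{u_m}'(a)\le-|h-\ell|/4$. Lemma A.3 shows that $\alpha_m=O(K/m)$. Together with $\lambda_m=O(1/m)$, this gives

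$$q_m=p+O(K/m),\qquad L_m=\ell+O(K/m).\tag{12}$$

The losses at the $m_0$ remaining steps are bounded. Summing (12) therefore proves (c), and also gives

$$\bar G_m=(\ell-g)m+O(K\log(em/K))\qquad(m\ge m_0).$$

Averaging (7) under $\nu$ and using (12), we get

$$(\nu\lambda_m)\bar G_m=h-\ell+\nu u_m-\nu u_{m+1}+O(K/m).$$

Since $|\bar G_m|\ge m/C$, division gives

$$\nu\lambda_m=\frac cm+\frac{\nu u_m-\nu u_{m+1}}{(\ell-g)m}+O\Big(\frac{K\log(em/K)}{m^2}\Big).\tag{13}$$

**Step 3: the survival probability.** Let $\rho_t$ be the law of the window after $t$ generated tokens, conditional on $\tau>t$. For $m=T-t\ge m_0$, equation (12) and $\lambda_m=O(1/m)$ give $\rho_t=\rho_{t-1}P+O(K/m)$. The error has total mass zero, and its bound is smaller at earlier positions. By (1),

$$\|\rho_{t-1}-\nu\|_1=O(\theta^t+K/m).\tag{14}$$

The conditional probability of entering the trap at position $t$ is $\rho_{t-1}\lambda_m$, and

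$$-\log(1-\rho_{t-1}\lambda_m)=\nu\lambda_m+O(\theta^t/m+K/m^2).$$

For $n\ge m_0$, sum over $m=n,\dots,T-1$ and apply (13) and (9). The result is

$$-\log\Pr(\tau>T-n)=c\log(T/n)+O\big((K/n)\log(en/K)\big),$$

which proves (a).

For $t=\lceil xT\rceil$, equations (12) and (14) give $L_m\to\ell$ and $\rho_{t-1}\mathrm{Ent}\,\pi_m\to h$. Part (b) follows from $H_t=g+\Pr(\tau\ge t)(\rho_{t-1}\mathrm{Ent}\,\pi_m-g)$. □

*Proof of Proposition 4.3.* Use the same notation with $\lambda_m=0$ and $g=0$. By Lemma A.1(b), $\tilde L_m=L_m\ge0$, so $\bar G_m$ is nonnegative and nondecreasing. The proof of the bound on $u_m$ in Lemma A.2 therefore applies with $\sigma=1$. Equation (6) gives

$$u_{m+1}+\ell=b+Pu_m+O(|\alpha_m|).$$

Averaging under $\nu$ and summing over $m$ gives $T|h-\ell|\le C+C\sum_m|\alpha_m|$. By Cauchy–Schwarz, $\sum_m\alpha_m^2\ge T/C$. Optimality of $\alpha_m$ and Lemma A.1(c) give $\ell-L_m\ge\alpha_m^2/C$. Summing proves the claim. □

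*Proof of Corollary 4.4.* Take $w=0$, $V=\{0,1,2\}$, $U=\{0,1\}$ and $r=1$. For small $\beta>0$, choose $a\in[0.1,0.2]$ so that $\mu=(1-2a,a,a)$ has entropy $h_*=\log2+\beta^2$. Let $p=(1-\beta)\mu+\beta\,\mathrm{Unif}(V)$.

Then $\log(p/\mu)=O(\beta)$ and $\varepsilon=O(\beta^2)$, with absolute constants. Concavity of entropy gives $h\ge h_*+\beta(\log3-h_*)$. For small $\beta$, the instance is thus underconfident, with $h-\ell=\Omega(\beta)$ and $0<\ell-g=O(\beta^2)$. By Theorem 4.2(a), the expected fraction of tokens inside the trap tends to $c/(1+c)=1-O(\beta)$. Choose $\beta$ small enough. □

*Proof of Theorem 5.1.* By Lemma A.1, $\alpha^\circ$ is the unique minimizer of $\Lambda_\psi$ on $[-1,\infty)$. By (4), $\Lambda_\psi'(0)=\ell-h$. So $\alpha^\circ$ has sign $\sigma$, $\ell^\circ<\ell$, and $k_c>0$.

At step $m$, the surrogate uses $F=F^{(j)}$, where $j=\min(k,m)$ and $F^{(j)}$ is the $j$-step entropy of $\hat p$ minus $gj$. Since $\|F^{(j)}\|\le CT$ and $K\le T$, the chain rule gives

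$$F^{(j+1)}=b-g+PF^{(j)}+O(Te^{-K}).$$

Hence $E_j=F^{(j)}-\psi-(h-g)j$ satisfies $E_{j+1}=PE_j+O(Te^{-K})$. This implies $\|E_j\|=O(1+jTe^{-K})$ and, by (1), $\operatorname{osc}E_j=O(\theta^j+Te^{-K})$. As $j,T\to\infty$ with $j\le T$, we conclude that

$$f\to\psi,\qquad\Delta=(h-g+o(1))j-K.\tag{15}$$

**Part (a).** All steps $m\ge k$ use the same $F$. By (15), $|\Delta|=O(K)$ and

$$\alpha^\circ\Delta-K\le-\xi(1+\alpha^\circ)K+o(K).$$

By (2), $\lambda_\alpha\le e^{-K/C}$ on some fixed neighborhood of $\alpha^\circ$. On that neighborhood $L\to\Lambda_\psi$ uniformly. Strict convexity then shows that the fitted coefficient tends to $\alpha^\circ$ and the fitted loss to $\ell^\circ$. It follows that $\Pr(\tau\le T-k)\le Te^{-K/C}\to0$. The common kernel $q_m$ tends to $q^\circ$ and $k=o(T)$, so (1) gives $H_{\lceil xT\rceil}\to h^\circ$.

We now compare $h^\circ$ with $\ell^\circ$. If $\varepsilon>1$, then $|h^\circ-\ell^\circ|\le\log|V|+\varepsilon=O_\mu(\varepsilon)$. Suppose $\varepsilon\le1$. Let $Q^\circ$ and $\nu^\circ$ be the transition matrix and stationary law of $q^\circ$, and set

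$$W=\mathrm{Ent}\,q^\circ+Q^\circ\psi-\psi.$$

Stationarity gives $h^\circ=\nu^\circ W$, and the trap-free form of Lemma A.1(b) gives $\ell^\circ=\mu W$.

Both $q^\circ$ and $p$ have excess loss at most $\varepsilon$, so both are within $O_\mu(\sqrt\varepsilon)$ of $\mu(\cdot\mid\cdot)$. The Poisson equation then gives $W=h+O_\mu(\sqrt\varepsilon)$. Also $\nu^\circ-\mu=\sum_{n\ge0}(\mu Q^\circ-\mu)(Q^\circ)^n$ has $\ell_1$ norm $O_\mu(\sqrt\varepsilon)$ by (1). Therefore

$$h^\circ-\ell^\circ=(\nu^\circ-\mu)(W-h)=O_\mu(\varepsilon).$$

**Part (b).** Consider a step $m\ge(1+\xi)k_c$, so that $j\ge(1+\xi)k_c$. Put $\xi'=\xi(1+\alpha^\circ)/2$ and $a=\alpha^\circ/(1+\xi')$. By (15), $\alpha^\circ\Delta\ge(1+\xi')K$, and so $a\Delta\ge K$.

Since $a$ lies strictly between $0$ and $\alpha^\circ$, we have $\sigma\Lambda_\psi'(a)<0$. By (15), $\sigma\Lambda_f'(a)$ is then at most a negative constant. Lemma A.3 gives

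$$\min_s\lambda_m(s)\ge\frac1{C\min(k,m)}.$$

Using the lower bound $1/(Ck)$ at the first $t$ positions gives the tail estimate. Using $1/(Cm)$ at all steps $m\ge(1+\xi)k_c$ gives $\Pr(\tau>T)\to0$, because $T/k_c\to\infty$. □

### A.3 Proofs of the lemmas

*Proof of Lemma A.1.* We first show that, for every $f$,

$$\max_s\operatorname{osc}\phi(s,\cdot)\ge1/C.\tag{16}$$

If $w=0$, then $\phi=\log p$, and $p$ is not uniform because $h\ne\ell$. If $w\ge1$, choose $s,s'$ that differ only in their oldest token and have $p(\cdot\mid s)\ne p(\cdot\mid s')$. Then $sv=s'v$ for all $v$. So $\phi(s,\cdot)-\phi(s',\cdot)$ is a fixed nonconstant function, which proves (16).

The second derivatives of $L$ and $\Lambda_f$ are averaged variances of scores that equal $\phi$ on $V$, up to a constant for each $s$. So (16) gives strict convexity and part (c).

On the set $\{\alpha:L(\alpha)\le L(0)\}$, the loss is at most $\ell+1$, so all ordinary tokens have probability at least $\kappa$. The same holds under $p$. Taking ratios of two ordinary tokens gives $|\alpha|\operatorname{osc}\phi(s,\cdot)\le2\log(1/\kappa)$ for every $s$. By (16), this set is uniformly bounded, and a minimizer exists. Gibbs' inequality gives $L\ge h_*$. This proves (a).

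For (b), set $F(sz)=0$ and let $\chi(s,y)=\log\hat p(y\mid s)-F(sy)$ for $y\in V\cup\{z\}$. For a normalizer $N(s)$,

$$-\log\pi(y\mid s)+F(sy)=-(1+\alpha)\chi(s,y)+\log N(s).$$

Take the expectation with $(s,y)\sim\mu$, and subtract the expectation with $s\sim\mu$ and $y\sim\pi(\cdot\mid s)$. The left side becomes the difference of the two sides of (b). The right side becomes $(1+\alpha)L'(\alpha)$, which vanishes both at an interior minimizer and at $\alpha=-1$.

None of these arguments needs the trap to be present. □

*Proof of Lemma A.2.* Extend $F_m-G_m$ by the value $0$ after $z$. By accuracy, all its values lie in an interval of length $2\delta$. Average (5) under $\mu$ and compare with Lemma A.1(b). This shows that $\tilde L_m-L_m$ is a difference of two expectations of $F_m-G_m$, so $|\tilde L_m-L_m|\le2\delta$. The total entropy is $\sum_m\tilde L_m$, which gives the bound on EntCE.

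Since $L_m\in[h_*,\ell+o(1)]$ and $2\delta<d_g$, every increment $\sigma(\tilde L_m-g)$ lies in $[1/C,C]$. Thus $\sigma\bar G_m$ is nonnegative, increasing and of order $m$.

If $w=0$, then $u_m=0$. Otherwise, put $D_m=\max_s\sigma u_m(s)\ge0$ and $M=w\log(|V|+1)$. Iterating (5) $w$ times gives

$$\sigma G_{m+w}(s)\le M+\sum_{s'}R(s,s')\,\sigma G_m(s'),$$

where $R$ is substochastic. Every window can be written in $w$ steps, so $R(s,s')\ge\kappa^w\ge\kappa^w\mu(s')$. After subtracting $\kappa^w\mu$, each row is nonnegative with mass at most $1-\kappa^w$. Since $\max\sigma G_m=\sigma\bar G_m+D_m\ge0$, we get

$$\sigma G_{m+w}(s)\le M+\sigma\bar G_m+(1-\kappa^w)D_m.$$

As $\sigma\bar G_{m+w}\ge\sigma\bar G_m$, it follows that $D_{m+w}\le M+(1-\kappa^w)D_m$. For $m<w$ we have $D_m\le2M$, so $D_m\le2M/\kappa^w$ for all $m$. Because $\mu u_m=0$, this gives $\|u_m\|\le2M/(\kappa^w\mu_{\min})$.

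All terms of (6) other than $\lambda_m\bar G_m$ are now bounded. Hence that term is bounded too, and $\|\lambda_m\|\le C/m$. Therefore $\mathrm{Ent}\,\pi_m=\mathrm{Ent}\,q_m+O(\log(em)/m)$. Since $K\ge\log T$ for large $T$, equation (6) implies (7). □

*Proof of Lemma A.3.* The hypotheses give $\sigma\Delta\ge K/C\to\infty$. By convexity, $\sigma\Lambda_f'\le-\gamma$ on the whole interval between $0$ and $a$. On that interval $|\Lambda_f'|\le C$, and (3) reads

$$\sigma L'(\alpha)=\sigma\Lambda_f'(\alpha)+(\mu\lambda_\alpha)(|\Delta|+O(1)).$$

At $\alpha=0$, the last term is $O(Te^{-K})=o(1)$, so $\sigma L'(0)<0$. At $\alpha=a$, equation (2) gives $\lambda_a\ge1/C$, so $\sigma L'(a)>0$ for large $T$.

The minimizer therefore lies strictly between $0$ and $a$, and there $(\mu\lambda_\alpha)(|\Delta|+O(1))\ge\gamma$. The values $\lambda_\alpha(s)$ are within a constant factor of one another, which gives the stated lower bound. □
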